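# Period-Price Data Contracts Beyond Normal Demand: Extensions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wei, Yu, Lok and Gao screen mobile consumers by the length of the period over which a data quota may be used. Their contract gives longer periods to more volatile consumers, because such consumers gain more from them. They derive this *increasing preference* (IP) property for normal demand. We study how far their results extend to an arbitrary scale family of i.i.d. demands, with integer periods and a cap above the mean. We prove IP for all log-concave densities, all symmetric unimodal densities, and all shifts of nonnegative self-decomposable laws, assuming a finite mean. The last class includes log-normal and Pareto shapes. We then give three limits. First, unimodality alone is insufficient: with $I$ types, linear cost and a cap close to the mean, monotone contracts can lose a factor arbitrarily close to $I$, which is tight. Second, for finitely supported demand and linear cost, the optimal profit is NP-hard to compute, whatever the ratio of cap to mean. Third, the constant $3-2\sqrt2$ in their unimodality theorem cannot be lowered, either for normal demand or for any other law of finite positive variance.

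## 1 Introduction

### 1.1 Background and Motivation

A data plan with a long period lets a consumer offset heavy months against light ones. Wei *et al.* [1] use this flexibility for price discrimination. A service provider (SP) offers several periods with the same cap per month, and consumers sort themselves by the privately known volatility of their demand.

The analysis in [1] starts from the IP property: a more volatile consumer gains more from a given extension of the period. The ordering of periods, the price formula and both algorithms depend on it. The property is obtained by differentiating a formula for normal demand.

Data demand, however, is nonnegative and can be very skewed. For every i.i.d. demand law, a longer period helps and higher volatility hurts. IP concerns the interaction of these two effects and follows from neither. This leaves two questions. For which laws does the contract structure of [1] remain correct? How much can be lost by using it for the others?

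### 1.2 Key Results and Contributions

We let a type-$\sigma$ consumer demand $\mu+\sigma X$ in each unit period, where the *shape* $X$ is any mean-zero law common to all consumers. Periods are integers, and the cap exceeds $\mu$. Our contributions are the following.

1. *Extension beyond normal demand:* IP holds for log-concave, symmetric unimodal and one-sided self-decomposable shapes (Theorem 1). The proof is a monotonicity inequality for truncated first moments of sample means. For these shapes, a monotone contract is optimal, and dynamic programming finds it for finitely many types and periods (Corollary 1).

2. *Tight profit lower bound:* For bounded nonnegative demand with a unimodal density, a contract that gives *shorter* periods to more volatile types can earn almost $I$ times as much as every monotone contract (Theorem 2). A single item always earns a $1/I$ share of the optimum. Thus monotone menus have no better worst-case guarantee than one plan. The example has linear cost and a cap close to the mean.

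3. *Computational lower bound:* With a finitely supported shape and linear cost, computing the optimal profit is NP-hard, and there is no fully polynomial approximation scheme unless P = NP (Theorem 3). This holds for every fixed rational mean and cap with $q>\mu>0$.

4. *Sharp regularity constant:* For every shape of finite positive variance, the condition on the type distribution in [1, Theorem 3] is necessary for the group-boundary objective to be unimodal for all caps, periods and linear costs (Theorem 4).

### 1.3 Related Literature on Data Pricing and Sample Means

Wang *et al.* [2], [3] continued the study of time flexibility with rollover plans and general discrete demand. In the contract of [3], all consumers have the same demand distribution and are screened by the cap. The interaction of volatility and period does not arise there.

IP is the single-crossing condition of classical screening [4]. Screening without it is studied in [5], [6]. Pricing for arbitrary tables of valuations is known to be hard, and we use the vertex cover gadget of Guruswami *et al.* [7]. Our contribution is to realize such tables with one demand shape, one scale parameter and a linear cost. The geometric type weights in Theorem 2 are the usual equal-revenue device.

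The closest predecessor of Theorem 1 is Proschan's peakedness theorem [8]. For symmetric log-concave variables, it shows that the probability that the sample mean exceeds a positive level is nonincreasing in the sample size. Integration then gives IP for those shapes, so we do not claim that case as new. Our proof needs only one of symmetric unimodality and log-concavity, and it also covers skewed heavy tails. We know of no earlier proof for these classes.

Truncated first moments also appear in the comparative statics of risk [9] and in the zero-bias transformation [10]. For self-decomposable laws we rely on Yamazato's description of their densities [11]–[13].

Section 2 gives the model, and Section 3 proves the extension. Section 4 contains the lower bounds for discrete types. Section 5 treats continuous types, and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Model

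### 2.1 Service Provider Modeling

A contract item $(t,\pi)$ allows $tq$ units of data in each block of $t$ unit periods, at price $\pi$ per unit period. We take $t\in\{1,2,\dots\}$, because a general demand law does not define demand over a fraction of a period.

The SP's cost per unit period is $C(t)$, and the item's *margin* is $\pi-C(t)$. A cost is *linear* if $C(t)=C_0+ct$ with $C_0,c>0$. This is the form used in the simulations of [1].

### 2.2 Consumer Modeling

Let $X_1,X_2,\dots$ be independent copies of an integrable variable $X$ with mean zero, and put $Z_t=X_1+\dots+X_t$. A consumer of type $\sigma>0$ demands $\mu+\sigma X_s$ in unit period $s$. Let $\Delta=q-\mu>0$, and let $\alpha>0$ be the value of one unit of data. Per unit period, the unsatisfied demand, valuation and social surplus are

$$L(\sigma,t)=\tfrac1t\,\mathbb E(\sigma Z_t-t\Delta)^+,\qquad V(\sigma,t)=\alpha\big(\mu-L(\sigma,t)\big),\qquad S(\sigma,t)=V(\sigma,t)-C(t).$$

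A standard normal $X$ gives the valuation of [1].

Write $\mathbb E[U;\mathcal A]$ for the expectation of $U$ times the indicator of $\mathcal A$. For $a>0$, define

$$m_t(a)=\mathbb E\left[Z_t/t\,;\ Z_t>ta\right]\ge0 .$$

Differentiating $(sZ_t/t-\Delta)^+$ in $s$ and using Fubini's theorem gives

$$L(\sigma,t)-L(\sigma',t)=\int_{\sigma'}^{\sigma}m_t(\Delta/s)\,ds. \tag{1}$$

In particular, $V$ is nonincreasing in $\sigma$.

### 2.3 Contract Formulation

There are types $\sigma_1<\dots<\sigma_I$ with masses $N_1,\dots,N_I>0$. A contract assigns each type either an item $(t_i,\pi_i)$ or no service.

**Definition 1.** A contract is *feasible* if the following hold.

- Each served type weakly prefers its item to every other item (IC).
- Each served type has utility $V(\sigma_i,t_i)-\pi_i\ge0$ (IR).
- No unserved type has positive utility for any item.

A contract is *monotone* if $t_i$ is nondecreasing in $i$ over the served types.

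The profit is the sum of $N_i(\pi_i-C(t_i))$ over the served types, and $R^*$ is its supremum over feasible contracts. The discrete model of [1] requires serving everyone. Our two lower-bound constructions also apply under that convention, since the profitable contracts we exhibit serve all types.

We use one elementary operation, which we call *pruning*. Delete the items with nonpositive margin, and let each type choose a best remaining item if it gives nonnegative utility. Break ties by larger margin, then by longer period. The result is feasible, and no type's contribution to profit decreases.

## 3 Contract Feasibility and Optimality

### 3.1 Feasibility

A variable $Y$ is *self-decomposable* if, for every $r\in(0,1)$, it has the law of $rY$ plus an independent variable.

**Theorem 1 (IP property).** *Suppose the mean-zero shape $X$ satisfies one of the following.*

*(a) It has a log-concave density.*

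*(b) It has a symmetric unimodal density.*

*(c) $X=Y-\mathbb EY$, where $Y\ge0$ is nonconstant, integrable and self-decomposable.*

*Then for all $\sigma>\sigma'>0$ and all integers $t>t'\ge1$,*

$$V(\sigma,t)-V(\sigma,t')\ \ge\ V(\sigma',t)-V(\sigma',t'). \tag{2}$$

*The inequality is strict if $\mathbb P(\sigma X>\Delta)>0$.*

We handle (a) and (c) through a common property.

**Definition 2.** A density $p$ is *left log-concave* if it is nonincreasing on $(y^*,\infty)$ for some $y^*$, and one of the following holds:

- $p=0$ on $(-\infty,y^*)$;
- $p$ is nondecreasing and log-concave on $(-\infty,y^*)$, and $p(y^*-)\ge p(y^*+)$.

Every log-concave density has this property. Yamazato's theorem states that every nonconstant self-decomposable law on $[0,\infty)$ has a density with this property [11], [12]. It is called property Y in [13].

Log-concave densities and symmetric unimodal densities are each closed under convolution [14]. Self-decomposability is preserved under independent sums by its definition. Hence, in Theorem 1, every $Z_t$ has a density that is left log-concave or symmetric unimodal.

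The main step is the following lemma, proved in Appendix A.

**Lemma 1.** *Let $Z$ have mean zero and a density $p$ that is left log-concave or symmetric unimodal. Put $\Gamma(b)=\mathbb E[Z;Z>b]$. For every $A>0$ and almost every $b\in\mathbb R$,*

$$\Gamma(b)\le\Gamma(A)+A(A-b)\,p(b). \tag{3}$$

*If $\mathbb P(Z>A)>0$, the inequality is strict for $b>A$.*

*Proof of Theorem 1.* Let $p_t$ be the density of $Z_t$, and put $\Gamma_t(b)=\mathbb E[Z_t;Z_t>b]$. Then $t\,m_t(a)=\Gamma_t(ta)$. By exchangeability of $X_1,\dots,X_{t+1}$,

$$t\,m_{t+1}(a)=\mathbb E[Z_t;\,Z_{t+1}>(t+1)a]=\mathbb E\,\Gamma_t\big((t+1)a-X_{t+1}\big).$$

Apply (3) with $A=ta$ and $b=(t+1)a-X_{t+1}$. This is allowed because $b$ has a density. We obtain

$$m_{t+1}(a)\le m_t(a)+a\,\zeta\big((t+1)a\big),\qquad 
\zeta(s)=\int\Big(x-\frac{s}{t+1}\Big)p_t(s-x)\,p_1(x)\,dx. \tag{4}$$

Since $\mathbb E|X|<\infty$, the last integral converges absolutely for almost every $s$, and $\zeta$ is integrable. For every bounded measurable $\varphi$, exchangeability gives

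$$\int\varphi(s)\zeta(s)\,ds=\mathbb E\Big[\Big(X_{t+1}-\frac{Z_{t+1}}{t+1}\Big)\varphi(Z_{t+1})\Big]=0 .$$

Thus $\zeta=0$ almost everywhere, and $m_{t+1}(a)\le m_t(a)$ for almost every $a>0$.

If $\mathbb P(X>a)>0$, then $\mathbb P(Z_t>ta)>0$. The event $b>A$ is the event $X_{t+1}<a$, which has positive probability. So $m_{t+1}(a)<m_t(a)$ for almost every such $a$.

By (1), the left side of (2) minus the right side equals

$$\alpha\int_{\sigma'}^{\sigma}\big(m_{t'}(\Delta/s)-m_t(\Delta/s)\big)\,ds\ \ge 0.$$

If $\mathbb P(\sigma X>\Delta)>0$, the integrand is positive for almost every $s$ near $\sigma$. ∎

### 3.2 Optimality

Given Theorem 1, the price formula of [1] applies. Their optimization of periods uses concavity in $t$, which we have not established for general shapes. A standard dynamic program, in the spirit of [3], avoids it. Write $V_i(t)=V(\sigma_i,t)$ and

$$P_i(t)=N_iS(\sigma_i,t)-(N_1+\dots+N_{i-1})\big(V_{i-1}(t)-V_i(t)\big),$$

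where the second term is zero for $i=1$.

**Corollary 1.** *Assume (a), (b) or (c). Allow periods in $\{1,\dots,T\}$, at most $K$ items, and any cost function. Some optimal contract serves types $1,\dots,k$ for some $k\ge0$, is monotone, and has profit $\sum_{i\le k}P_i(t_i)$. Given the values $V_i(t)$ and $C(t)$, it can be found in $O(IKT)$ arithmetic operations.*

The proof is in Appendix B.

### 3.3 Some Typical Demand Shapes

Classes (a) and (c) together contain the centered uniform, logistic, gamma, Weibull, log-normal and finite-mean Pareto laws. See [15] for the self-decomposable cases. In each case the types share one shape and differ in scale. Theorem 1 does not cover types that differ in a shape parameter, such as the log-variance.

Two small examples show that IP is not automatic. By (1), IP fails for suitable types whenever $m_{t+1}>m_t$ on an interval.

- *Symmetry is insufficient.* Let $X=\pm1$ with equal probabilities. For $a\in(1/3,1/2)$, we have $m_3(a)=1/8<3/16=m_4(a)$.
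- *Infinite divisibility cannot replace self-decomposability.* Let $X+1/4$ be Poisson with mean $1/4$. For $a\in(1/4,5/12)$, we have $m_2(a)=e^{-1/2}/8<3e^{-3/4}/16=m_3(a)$.

## 4 Lower Bounds for General Demand Shapes

### 4.1 Profit Loss of Monotone Contracts

All shapes in Theorem 1 are unimodal. One might hope that unimodality alone makes monotone contracts approximately optimal. In fact, it allows the largest possible loss.

**Theorem 2.** *In every market with $I$ types, single-item contracts can earn $R^*/I$ or arbitrarily close to it. Conversely, for every $I\ge2$ and $\varepsilon\in(0,1)$, there is a market with $I$ types such that:*

- *the shape has a unimodal density with bounded support, and all demands are nonnegative;*
- *the cost is linear, and $\mu<q<(1+\varepsilon)\mu$;*
- *a feasible contract serving all types, with $t_1>\dots>t_I$, has positive profit at least $I-\varepsilon$ times that of every feasible monotone contract.*

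In the example, rare deep drops in usage pull the mean down, so ordinary usage lies between the mean and the cap. A larger $\sigma$ then leaves less unused quota in ordinary months, and a long period absorbs less of a burst.

*Proof.* For the first claim, take any feasible contract with positive profit and keep only the item of the type contributing most. That type still buys it, and every other buyer adds a positive margin.

For the second claim, we proceed in four steps.

*Step I: the market.* Fix an integer $M\ge7$, and set

$$H=M^I,\qquad\theta_i=M^{I-i},\qquad b_i=1+\theta_i/H,\qquad N_i=2/\theta_i^2 .$$

For small $\delta>0$, let $Y$ be uniform on

- $[0,H]$ with probability $\delta$ (a burst);
- $[-\delta^{-2},0]$ with probability $\delta$ (a drop);
- $[0,\delta]$ with probability $1-2\delta$ (an ordinary period).

Its density is unimodal for small $\delta$. Put $x_0=-\mathbb EY$, so that $x_0\sim1/(2\delta)$ as $\delta\to0$. Define

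$$X=Y+x_0,\qquad\Delta=x_0,\qquad\mu=\delta^{-2},\qquad\sigma_i=\frac{x_0}{x_0+b_i},$$

$$\alpha=H/\delta,\qquad C(t)=\alpha\mu-H^2/2+Ht .$$

For small $\delta$, we have $\sigma_1<\dots<\sigma_I<1$, demands are nonnegative, and $C_0>0$. Moreover, $\sigma_i\to1$ and $q/\mu\to1$.

*Step II: the surplus.* For independent copies $Y_s$ of $Y$,

$$\sigma_iZ_t-t\Delta=\sigma_i(Y_1+\dots+Y_t-tb_i).$$

Without a burst, this is negative. One burst together with $t-1$ ordinary periods has probability $t\delta(1-2\delta)^{t-1}$. The other outcomes containing a burst have probability $O(\delta^2)$ and overflow at most $tH$. Therefore, for fixed $t$,

$$\alpha L(\sigma_i,t)\longrightarrow\tfrac12\big((H-tb_i)^+\big)^2 .$$

Now $S(\sigma_i,t)=H^2/2-Ht-\alpha L(\sigma_i,t)$, which is negative for $t>H/2$. For the finitely many $t\le H/2$, we have $tb_i\le H$, and so

$$S(\sigma_i,t)=\theta_it-\tfrac12b_i^2t^2+o(1). \tag{5}$$

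*Step III: a reversed contract.* Give type $i$ the period $\theta_i$ at margin $(1-6/M)\theta_i^2/2$. Use (5) and $1\le b_i^2\le1+3/M$. The limiting utility of type $i$ is

- at least $3\theta_i^2/(2M)$ for its own item;
- at most $\theta_i\theta_j\le\theta_i^2/M$ for an item $j>i$;
- at most $\theta_j^2(1/M-1/2)<0$ for an item $j<i$.

The contract is therefore feasible for small $\delta$. Its profit is $I(1-6/M)$.

*Step IV: monotone contracts.* Consider a feasible monotone contract with positive profit. Let $k$ be the largest index of a served type with positive margin. By IR, each margin is at most the corresponding surplus. Hence (5) gives $t_k\le2\theta_k$ for small $\delta$, and monotonicity gives $t_i\le2\theta_k$ for all served $i<k$. The profit is at most

$$N_k\frac{\theta_k^2}{2}+\sum_{i<k}2N_i\theta_i\theta_k+o(1)\le1+\frac4{M-1}+o(1).$$

The error is uniform over contracts. Taking $M$ large and then $\delta$ small completes the proof. ∎

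Step IV does not use IC. The loss therefore persists even if the SP using a monotone contract can observe every consumer's type.

### 4.2 Hardness of Contract Optimization

A general shape can do more than reverse the order of periods. It can encode an arbitrary table of preferences over them.

**Lemma 2.** *Fix rationals $q>\mu>0$. Let $(v_{ij})\in\{0,1,2\}^{I\times n}$, and let $1/\eta$ be a positive integer. Put*

$$T=256n^2I^2,\qquad\kappa=1/(512I^2).$$

*In time polynomial in $n$, $I$ and $1/\eta$, one can construct a finitely supported shape, a value $\alpha$, types $\sigma_1<\dots<\sigma_I$, a linear cost, and numbers $4T^2\ge\beta_1>\dots>\beta_I\ge T^2$. All these data are rational, all demands are nonnegative, and*

$$|S(\sigma_i,T+j)-\beta_i-\kappa v_{ij}|\le\kappa\eta\qquad(1\le j\le n), \tag{6}$$

$$S(\sigma_i,t)\le0\qquad(t\notin\{T+1,\dots,T+n\}). \tag{7}$$

The construction, given in Appendix C, is a constant base load with rare bursts. Pairs of small bursts create a loss that is concave in the period. Single large bursts create a convex loss that we can design. The curvatures cancel, and the remainder carries the table.

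**Theorem 3.** *Fix rationals $q>\mu>0$. For markets with a finitely supported shape, nonnegative demands and linear cost, computing $R^*$ is NP-hard. Unless P = NP, no algorithm approximates $R^*$ within relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

The proof is in Appendix D. Its instances have polynomially many useful periods, and (6) supplies their valuations to the accuracy needed. The hardness thus comes from the incentive constraints.

The group-division problem is described as NP-hard in [1]. With finitely many types and tabulated valuations, Corollary 1 shows that it is polynomial for normal demand. Theorem 3 shows that hardness does arise for general shapes, even without a limit on the number of items.

## 5 Continuous Consumer Types with Group Division

Suppose types have distribution function $G$ and density $g$. In [1], the boundary between two groups with periods $t<t'$ is chosen to maximize a positive multiple of

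$$Q(\sigma)=G(\sigma)\big(V(\sigma,t)-V(\sigma,t')+C(t')-C(t)\big).$$

For normal demand, [1, Theorem 3] shows that $Q$ is unimodal provided that, at all positive types,

$$\frac{2g(\sigma)^2-g'(\sigma)G(\sigma)}{g(\sigma)}\ \ge\ (3-2\sqrt2)\,\frac{G(\sigma)}{\sigma}. \tag{8}$$

We prove a converse that does not require normality.

**Theorem 4.** *Let $X$ have mean zero and finite positive variance. Suppose $g$ is positive and continuously differentiable near $\sigma_0>0$, and (8) fails at $\sigma_0$. Then there are a cap $q>\mu$, integer periods $t<t'$, a linear cost, and types $\sigma_-<\sigma_0<\sigma_+$ such that*

$$Q(\sigma_0)<\min\{Q(\sigma_-),Q(\sigma_+)\}.$$

*Moreover, for each such shape, (8) with any smaller constant is insufficient to make $Q$ unimodal for all caps, periods and linear costs.*

The proof is in Appendix E. For normal demand and smooth positive type densities, (8) is therefore the exact condition for this unimodality. For other shapes, we prove only necessity.

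## 6 Conclusion

The monotone period-price contract of [1] remains optimal for log-concave, symmetric unimodal and one-sided self-decomposable demand shapes. For general unimodal shapes, it can lose a factor arbitrarily close to the number of types. For finitely supported shapes, computing the optimal profit is NP-hard. The constant $3-2\sqrt2$ in [1] is best possible.

The constructions are worst cases, with profit margins that are small relative to the fixed cost. They do not estimate losses in measured markets. Theorem 2 also uses a cap close to the mean. We leave open the worst-case loss of monotone contracts for nonnegative demand when $q/\mu$ is bounded away from one.

## Appendix A: Proof of Lemma 1

Since $\mathbb EZ=0$, we have $\Gamma(b)=-\mathbb E[Z;Z\le b]$. Hence $\Gamma\ge0$ everywhere.

*A bound to the left of the mode.* Suppose $p$ is left log-concave. In the second case of Definition 2, set $p(y^*)=p(y^*-)$. Let $b<y^*$ be a point where $p(b)>0$ and $\lambda=(\log p)'(b)$ exists. This omits only countably many points of $\{b<y^*:p(b)>0\}$. Then $\lambda\ge0$, and

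$$h(y)=e^{-\lambda(y-b)}p(y)/p(b)$$

is nondecreasing on $(-\infty,b]$ and nonincreasing on $[b,\infty)$. In particular, $0\le h\le1$.

Suppose $\lambda>0$, and let $F$ be the distribution function of $Z$. For $y\le b$ and $u\ge0$, we have $p(y-u)\le p(y)e^{-\lambda u}$. Thus $F(y)\le p(y)/\lambda$, and

$$0\le\Gamma(b)=\int_{-\infty}^bF(y)\,dy-bF(b)\le(1/\lambda-b)F(b).$$

Since $0<F(b)\le p(b)/\lambda$, it follows that

$$\lambda b\le1,\qquad\Gamma(b)\le\frac1\lambda\Big(\frac1\lambda-b\Big)p(b). \tag{9}$$

Consequently, $p(y)/y$ is nonincreasing on $(0,\infty)$. This is immediate if $y^*\le0$. If $y^*>0$, the zero mean forces mass on $(-\infty,0)$, so $p>0$ on $(0,y^*)$. There (9) gives $(\log p)'(y)\le1/y$ almost everywhere, and $p$ does not increase at or after $y^*$. The same monotonicity is immediate for a symmetric unimodal density.

*Case 1: $b>A$.* In both classes,

$$\Gamma(A)-\Gamma(b)=\int_A^byp(y)\,dy\ge\frac{p(b)}b\int_A^by^2dy=p(b)(b-A)\Big(A+\frac{(b-A)^2}{3b}\Big).$$

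This gives (3), strictly if $p(b)>0$. If $p(b)=0$, then $p$ vanishes beyond $b$. In that case $\Gamma(b)=0<\Gamma(A)$ whenever $\mathbb P(Z>A)>0$.

*Case 2: $b<A$, and $p\le p(b)$ on $(b,A)$.* Here

$$\Gamma(b)-\Gamma(A)=\int_b^Ayp(y)\,dy\le A(A-b)p(b).$$

This covers points to the right of the mode and points with $\lambda=0$.

*Case 3: $b<0$, and $p$ is symmetric unimodal.* Both $p$ and $\Gamma$ are even. If $|b|\ge A$, then $\Gamma(b)\le\Gamma(A)$. Otherwise, apply Case 2 at $|b|$ and use $A-|b|\le A-b$.

*Case 4: $b<\min\{A,y^*\}$, and $p$ is left log-concave.* If $p(b)=0$, then $\Gamma(b)=0$ and (3) holds. We may therefore assume $p(b)>0$ and $\lambda>0$.

If $\lambda A\ge1$, then (9) gives $\Gamma(b)\le A(A-b)p(b)$, which suffices.

If $\lambda A<1$, put $y_0=\max\{b,0\}$. Since $h$ is nonincreasing on $[b,A]$, we have $yh(y)\le yh(y_0)$ there, for either sign of $y$. Hence

$$\int_b^Ayp(y)\,dy\le p(b)h(y_0)\int_b^Aye^{\lambda(y-b)}dy .$$

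Using $e^x\ge1+x$ and $1-\lambda A>0$,

$$\int_b^Aye^{\lambda(y-b)}dy=\frac{1-\lambda b-(1-\lambda A)e^{\lambda(A-b)}}{\lambda^2}\le A(A-b).$$

As $0\le h(y_0)\le1$ and $A(A-b)>0$, inequality (3) follows. ∎

## Appendix B: Proof of Corollary 1

Prune a feasible contract. Since $V$ is nonincreasing in $\sigma$, the served types are then $1,\dots,k$ for some $k$.

Suppose $i<l\le k$ and $t_i>t_l$. IC gives

$$V_i(t_i)-V_i(t_l)\ge\pi_i-\pi_l\ge V_l(t_i)-V_l(t_l).$$

By (2), equality holds throughout. Both types are indifferent between the two items, so their different choices contradict the common tie-breaking rule. The pruned contract is therefore monotone.

For fixed $t_1\le\dots\le t_k$, IR and IC require

$$\pi_k\le V_k(t_k),\qquad\pi_i\le\pi_{i+1}+V_i(t_i)-V_i(t_{i+1}).$$

Take equality in all these bounds, as in [1, Lemma 3]. By (2), type $l$ weakly gains by moving from item $i$ to item $i+1$ when $i<l$, and weakly loses when $i\ge l$. Item $\min\{l,k\}$ is thus a best item for type $l$. Its utility from item $k$ is nonnegative for $l\le k$ and nonpositive for $l>k$. The prices are therefore feasible, and equal periods receive equal prices. Explicitly,

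$$\pi_i=V_i(t_i)-\sum_{l=i+1}^k\big(V_{l-1}(t_l)-V_l(t_l)\big),$$

so the profit is $\sum_{i\le k}P_i(t_i)$.

Let $J(i,r,t)$ be the largest value of $\sum_{l\le i}P_l(t_l)$ over nondecreasing sequences that end at $t$ and have at most $r$ distinct values. Then $J(i,0,t)=-\infty$. For $r\ge1$, we have $J(1,r,t)=P_1(t)$ and

$$J(i,r,t)=P_i(t)+\max\Big\{J(i-1,r,t),\ \max_{t'<t}J(i-1,r-1,t')\Big\}.$$

The optimum is $\max\{0,\max_{i,t}J(i,K,t)\}$. With running maxima, each entry takes constant time. ∎

## Appendix C: Proof of Lemma 2

Choose the unit of data so that $\Delta=1$. Put

$$\theta_i=\frac{i}{4I},\qquad\sigma_i=1+\frac{\theta_i}T,\qquad\bar y_{ij}=n-j+\theta_i,\qquad y_{ij}=n-\frac{j-\theta_i}{\sigma_i}.$$

*Step I: a convex interpolant.* We have $0<\bar y_{ij}\le y_{ij}<n$ and $y_{ij}-\bar y_{ij}\le n/(4T)$. The numbers $0$ and $\bar y_{ij}$ are distinct multiples of $1/(4I)$. Hence the numbers $0$ and $y_{ij}$, sorted as $0=u_0<u_1<\dots<u_{nI}$, are at least $d=1/(8I)$ apart.

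Let $f$ be linear between these nodes, with

$$f(0)=0,\qquad f(y_{ij})=(\bar y_{ij}^2-\kappa v_{ij})/\sigma_i .$$

At every node,

$$|f(u_k)-u_k^2|\le2\kappa+n^2/T=d^2/2 .$$

The first chord slope of $u\mapsto u^2$ is at least $d$, and successive chord slopes increase by at least $2d$. Passing to $f$ changes each slope by at most $d$. Thus $f$ is nondecreasing and convex. On $[0,u_{nI}]$, we can write

$$f(y)=\sum_{k=0}^{nI-1}w_k(y-u_k)^+,\qquad w_k\ge0,\qquad\sum_kw_k\le2n+1 .$$

Put $B=4T^2$, $\tilde w_0=w_0+B$, and $\tilde w_k=w_k$ for $k\ge1$.

*Step II: the market.* For small rational $\delta>0$, let

- $Y=T$ with probability $\delta$ (a small burst);
- $Y=T+n-u_k$ with probability $\delta^2\tilde w_k/2$, for $0\le k<nI$ (a large burst);
- $Y=0$ otherwise.

Define

$$X=Y-\mathbb EY,\qquad\alpha=2/\delta^2,\qquad c=B+2n-1,\qquad C(t)=\alpha\mu+c(t-T-n-1).$$

Then

$$S(\sigma_i,t)=c(T+n+1-t)-\alpha L(\sigma_i,t). \tag{10}$$

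Below, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $n$ and $I$. This is because the burst sizes, the total weight $\sum\tilde w_k$ and the periods in those estimates are so bounded. In particular, $\mathbb EY=O(\delta)$. For small $\delta$, all demands are nonnegative and $C_0>0$.

*Step III: periods outside the window.* For $t\ge T+n+1$, (10) gives $S(\sigma_i,t)\le0$.

For $t\le T$, consider the event of a small burst in the first unit period. It has probability $\delta$. On it, for small $\delta$,

$$\sigma_iZ_t-t\ge\theta_i-2T\,\mathbb EY\ge1/(8I).$$

Thus $\alpha L(\sigma_i,t)\ge1/(4IT\delta)$, and (10) is negative for small $\delta$. This proves (7).

*Step IV: periods inside the window.* Let $t=T+j$ with $1\le j\le n$. A lone small burst causes no overflow, since $\sigma_iT=T+\theta_i<t$. The outcomes that can cause overflow are the following.

- Exactly two bursts occur, both small. The probability is $\binom t2\delta^2+O(\delta^3)$, and the overflow is $2\sigma_iT-t+O(\delta)$.
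- Exactly one burst occurs, of size $T+n-u_k$. The probability is $t\delta^2\tilde w_k/2+O(\delta^3)$, and the overflow is $\sigma_i(y_{ij}-u_k)^++O(\delta)$.
- The remaining outcomes with several bursts have total probability $O(\delta^3)$ and overflow $O(1)$.

Therefore

$$\alpha L(\sigma_i,T+j)=(T+j-1)(T+2\theta_i-j)+\bar y_{ij}^2-\kappa v_{ij}+B\sigma_iy_{ij}+O(\delta).$$

Put $h_i=T^2+(2\theta_i-1)T+(n+\theta_i)^2-2\theta_i$. Direct expansion gives

$$(T+j-1)(T+2\theta_i-j)+\bar y_{ij}^2=h_i-(2n-1)j,$$

$$\sigma_iy_{ij}=n-j+\theta_i(1+n/T).$$

Substitution in (10) yields $S(\sigma_i,T+j)=\beta_i+\kappa v_{ij}+O(\delta)$, where

$$\beta_i=B\big(1-\theta_i(1+n/T)\big)+(2n-1)(n+1)-h_i .$$

The numbers $h_i$ increase with $i$ and lie in $[T^2-T,T^2]$. Also, $0<\theta_i(1+n/T)\le1/2$. Hence the $\beta_i$ strictly decrease and lie in $[T^2,4T^2]$.

Every requirement on $\delta$, including an error of at most $\kappa\eta$ in (6), holds when $1/\delta$ is a sufficiently large fixed polynomial in $n$, $I$ and $1/\eta$. All data are then rational and computable in polynomial time. ∎

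## Appendix D: Proof of Theorem 3

Computing the minimum size $\tau$ of a vertex cover is NP-hard [16]. Take a graph with $\nu\ge1$ vertices and $\ell$ edges. Put $n=\nu+1$ and $I=\nu+\ell+1$. Columns $1,\dots,\nu$ represent the vertices, and column $n$ is a dummy. Following the gadget of [7], create

- one type per vertex, with entry $2$ in that vertex's column;
- one type per edge, with entry $1$ in the columns of its endpoints.

All other entries are zero, including those of the last type $I$. Give type $I$ mass $5I$ and every other type mass $1$. The total mass is $N=6I-1$. Apply Lemma 2 with $\eta=1/(20N)$.

Write the margin of an item with period $T+j$ as $\beta_I+\kappa\rho$, and call $\rho$ its *surcharge*. By (6), the utility of type $i$ for this item is

$$\beta_i-\beta_I+\kappa(v_{ij}-\rho+e_{ij}),\qquad|e_{ij}|\le\eta. \tag{11}$$

We claim that

$$\big|R^*-N\beta_I-\kappa(2\nu+\ell-\tau)\big|\le5N\eta\kappa=\kappa/4. \tag{12}$$

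*Lower bound.* Fix a minimum vertex cover. Set the surcharge to $1-4\eta$ on its vertices, $2-4\eta$ on the other vertices, and $-\eta$ on the dummy.

By (11), the dummy gives every type nonnegative utility. Each vertex type chooses its own column. Each edge type chooses an endpoint in the cover. Type $I$ chooses the dummy. All types are served, and the total surcharge is at least $2\nu+\ell-\tau-4N\eta$.

*Upper bound.* Prune any feasible contract. By IR and (7), all remaining periods lie in $\{T+1,\dots,T+n\}$. Each margin is at most $4T^2+1\le5T^2$.

If type $I$ is unserved, the profit is at most $5(I-1)T^2<N\beta_I$, which suffices. Otherwise, its item has surcharge at most $\eta$. IC against that item shows that any type $i$ buying column $j$ pays surcharge at most $v_{ij}+3\eta$. An unserved type may be counted as paying margin $\beta_I$ with zero surcharge, since this only raises the bound.

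Let $U$ be the set of vertices whose columns are offered at surcharge at most $1+3\eta$. Let $\ell_0$ be the number of edges with no endpoint in $U$. The surcharges are bounded as follows.

- A vertex type in $U$ pays at most $1+5\eta$, by IC against its own column.
- Any other vertex type pays at most $2+3\eta$.
- An edge type pays at most $1+3\eta$.
- An edge type with no endpoint in $U$ cannot be buying an endpoint, so it pays at most $3\eta$.

The total surcharge is thus at most $2\nu+\ell-|U|-\ell_0+5N\eta$. Adding one endpoint of each uncovered edge to $U$ gives a vertex cover, so $|U|+\ell_0\ge\tau$. This proves (12).

By (12), an estimate of $R^*$ with additive error at most $\kappa/5$ determines the integer $\tau$. Since $R^*\le5NT^2$, relative error $\kappa/(25NT^2)$ suffices. This is inverse polynomial in the size of the graph, which proves both assertions. ∎

## Appendix E: Proof of Theorem 4

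Let $\xi$ be standard normal with density $\phi$. Put $d=\sigma_0(\sqrt2-1)^{1/2}$, which is the equality case of the estimate used in [1] to obtain (8). For real $s>0$, define

$$\Lambda(\sigma,s)=\mathbb E(\sigma\xi/\sqrt s-d)^+,\qquad D(\sigma)=-\partial_s\Lambda(\sigma,1)=\tfrac12\sigma\phi(d/\sigma).$$

With $z=d/\sigma$,

$$D'(\sigma)=\tfrac12\phi(z)(1+z^2)>0,\qquad\frac{\sigma D''(\sigma)}{D'(\sigma)}=-\frac{z^2(1-z^2)}{1+z^2}.$$

At $\sigma_0$, the last expression equals $-(3-2\sqrt2)$.

Let $k>0$ be the value of $D+GD'/g$ at $\sigma_0$, and put $Q_0=G\cdot(k-D)$. At $\sigma_0$, we have $Q_0'=0$ and

$$Q_0''=D'\Big(\frac{g'G}{g}-2g+(3-2\sqrt2)\frac G{\sigma_0}\Big)>0,$$

because (8) fails there. Choose $0<\sigma_-<\sigma_0<\sigma_+$ with $Q_0(\sigma_\pm)>Q_0(\sigma_0)$. For a rational $s>1$ close to $1$, these two inequalities persist when $D$ is replaced by

$$D_s(\sigma)=\frac{\Lambda(\sigma,1)-\Lambda(\sigma,s)}{s-1}.$$

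Let $\omega^2$ be the variance of $X$. Take large integers $t$ for which $t'=st$ is an integer. Set $\Delta=\omega d/\sqrt t$, and take a linear cost with slope $\alpha\omega k\,t^{-3/2}$. The variables $Z_t/\sqrt t$ have bounded second moments and so are uniformly integrable. The central limit theorem then gives

$$\frac{\sqrt t}{\omega}L(\sigma,t)\to\Lambda(\sigma,1),\qquad\frac{\sqrt t}{\omega}L(\sigma,t')\to\Lambda(\sigma,s).$$

Therefore

$$\frac{\sqrt t}{\alpha\omega(s-1)}\,Q(\sigma)\longrightarrow G(\sigma)\big(k-D_s(\sigma)\big).$$

For large $t$, we obtain $Q(\sigma_\pm)>Q(\sigma_0)$.

For the last assertion, it is enough to consider constants $\gamma$ with $0\le\gamma<3-2\sqrt2$. Write $\psi=1/G$. Condition (8) with constant $\gamma$ is equivalent to $-\sigma\psi''/\psi'\ge\gamma$. For $\varepsilon>0$, define a distribution on $(0,1]$ by

$$\psi(\sigma)=2-\sigma^{1-\gamma}+\varepsilon(1/\sigma-1).$$

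Then

$$-\frac{\sigma\psi''}{\psi'}=\frac{\gamma(1-\gamma)\sigma^{-\gamma}+2\varepsilon\sigma^{-2}}{(1-\gamma)\sigma^{-\gamma}+\varepsilon\sigma^{-2}}\ge\gamma ,$$

so the weakened condition holds everywhere. At $\sigma_0=1/2$, the ratio tends to $\gamma$ as $\varepsilon\to0$. Thus (8) fails there for small $\varepsilon$, and the first assertion applies. ∎
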